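# Variability Determines How Predictable Admissions Processes Are

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Garg, and Dean (2026) showed that a score-based ranking reproduces a capacity-constrained, 1-unstable admissions process exactly if and only if the process has *variability* one. We prove a quantitative version of this theorem for every value of the variability. Suppose a process has $q$ seats and variability $m$, and applicants arrive independently. Under the worst applicant distribution, the best ranking makes between $(m-1)/4$ and $6\sqrt{(m-1)q}$ mistakes in expectation. Both bounds are attained up to absolute constants for all $m\le q$, and neither depends on the number of applicants. The result needs no decomposition into queues, and we show that a small decomposition need not exist even when $m=2$. The assumption of 1-instability cannot be dropped: a 2-unstable process of variability one can force a number of mistakes linear in $q$. For consistent processes of higher instability, we give a substitute for variability that again yields a tight rate.

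## 1 Introduction

A predictive model for admissions usually scores each applicant, then either thresholds the scores or accepts the highest ones. The process being predicted may be more complicated. Reserved seats and multiple criteria allow one applicant to be preferred to another in some cohorts and not in others.

Dong, Garg, and Dean (2026), henceforth DGD, measure this complexity by *variability*: the number of different admitted applicants whom one newcomer might displace. Their Theorem 2 says that a composition of $n$ queues has variability at most $n$, and that variability one characterizes a single queue. Ranking models therefore fail to represent any process of larger variability. This leaves open how badly they fail. The theorem is compatible with one mistake per cohort, and also with mistakes on a constant fraction of the seats.

We determine the size of the failure, making three contributions. **(1)** We bound the optimal prediction error of every capacity-filling, 1-unstable process from above and below in terms of its variability, and show that both bounds are tight (§4.2). **(2)** We show that small variability does not imply few queues, and that higher instability requires a different parameter (§4.2). **(3)** We derive bounds for programs with reserves, and the tight worst-case rate under distribution shift (§5). Related work is in §2, the model is in §3, and §6 concludes.

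## 2 Related Work

**Machine Learning for Admissions.** DGD is the closest work. Instability, variability, the two model classes below, and the case $m=1$ of our ranking bound are all theirs. Their theory concerns exact representation, and they study the size of the error experimentally.

**Formal Models of Choice.** Eliaz, Richter, and Rubinstein (2011) and Chambers and Yenmez (2018) axiomatize choosing the top applicants from one ranking. Aizerman and Malishevski (1981) represent path-independent choice by several rankings. Doğan, Doğan, and Yıldız (2021) find the smallest such representation for capacity-filling rules. These results are exact, whereas we allow one ranking and bound its error.

**Random Matching Markets.** Cutoffs concentrate in large markets (Azevedo and Leshno 2016), and Che, Kim, and Kojima (2019) study large economies with general choice functions. Finite-market fluctuations are studied by Vijaykumar (2021), Schwartz and Song (2021), and Arnosti (2022). For a single queue, fluctuations of order $\sqrt q$ are the familiar binomial ones. Our upper bound applies where there is no short list of cutoffs to concentrate.

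**Discrete Isoperimetry.** Our analytic tool is a known inequality that goes back to Margulis (1974) and Talagrand (1993). We use the form and inductive proof of Bobkov and Götze (1999). The new step is to apply it to every applicant's decision and to control the sum of the boundary terms by variability. The deletion count in Theorem 3 is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

## 3 Model and Setting

### 3.1 Machine Learning

Let $\mathcal X$ be a finite universe of applications, and let the capacity satisfy $1\le q<|\mathcal X|$. We write $X+x$ and $X-x$ for adding and deleting one applicant. A model maps a pool $X\subseteq\mathcal X$ to a predicted set $F(X)\subseteq X$ using a score $s:\mathcal X\to[0,1]$.

- An *independent model* predicts $\{x\in X:s(x)\ge t\}$ for a fixed $t$.
- A *ranking model* predicts the $\min\{q,|X|\}$ highest-scoring applicants, with ties broken by a fixed order.

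**Definition 1** (Independent Pool). Partition $\mathcal X$ into blocks $\mathcal X_1,\dots,\mathcal X_N$. Let $Z_i\in\mathcal X_i\cup\{\bot\}$ be independent, with arbitrary laws $P_i$. The random set $X=\{Z_1,\dots,Z_N\}\setminus\{\bot\}$ is an *independent pool*. We denote its law by $P$.

Block $i$ contains the applications that person $i$ might submit, and $\bot$ means that the person does not apply.

### 3.2 Choice Functions

A choice function admits $\mathcal C(X)\subseteq X$ and rejects $R(X)=X\setminus\mathcal C(X)$. It is

- *$q$-acceptant* if $|\mathcal C(X)|=\min\{q,|X|\}$ for all $X$;
- *substitutable* if $X\subseteq Y$ implies $R(X)\subseteq R(Y)$;
- *consistent* if deleting rejected applicants never changes the admitted set.

A *queue* admits the best applicants under a fixed total order, up to its capacity. In a *sequential composition* of queues, each queue chooses from the applicants left by the earlier ones.

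**Definition 2** (Prediction Error). Let $\operatorname{err}_P(F)=\mathbb E_{X\sim P}|\mathcal C(X)\,\triangle\,F(X)|$ be the expected number of mistakes. Define
$$\mathcal E_{\rm ind}(\mathcal C)=\sup_P\ \min_{F\text{ independent}}\operatorname{err}_P(F),\qquad \mathcal E_{\rm rank}(\mathcal C)=\sup_P\ \min_{F\text{ ranking}}\operatorname{err}_P(F),$$
where $P$ ranges over all independent pools.

Some independent pools give positive probability to every subset of $\mathcal X$. Hence $\mathcal E_{\rm rank}(\mathcal C)=0$ if and only if a ranking model represents $\mathcal C$ exactly.

## 4 Theoretical Analysis

We recall the parameters of DGD and then state our results. All proofs are in §A.

### 4.1 Instability and Variability

**Definition 3** (Instability and Variability). A choice function is *$d$-unstable* if adding one applicant changes at most $d$ decisions about the existing applicants. Its *borderline* and *waitlisted* sets are
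$$V(X)=\bigcup_{z\in\mathcal X}\mathcal C(X)\setminus\mathcal C(X+z),\qquad A(X)=\bigcup_{z\in X}\mathcal C(X-z)\setminus\mathcal C(X).$$
Its *variability* is $m=\max_X\max\{|V(X)|,|A(X)|\}$.

This is the general definition in the appendix of DGD. For $q$-acceptant, 1-unstable functions, $m=\max_X|V(X)|=\max_X|A(X)|$ (Lemma A.2). To treat higher instability, we also allow one applicant to be replaced by another.

**Definition 4** (Exposure). Let $B(X)$ be the set of $x\in R(X)$ that are admitted from some $X'$ with $|X\setminus X'|\le1$ and $|X'\setminus X|\le1$. The *exposure* of $\mathcal C$ is $\max_X|B(X)|$.

Under substitutability, such an $x$ is also admitted from $X\cap X'$, so $B(X)=A(X)$. Exposure therefore equals variability for $q$-acceptant, 1-unstable functions.

### 4.2 Main Theoretical Results

**Theorem 1.** *Every $q$-acceptant, 1-unstable choice function $\mathcal C$ with variability $m$ satisfies*
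$$\frac{m-1}{4}\le\mathcal E_{\rm rank}(\mathcal C)\le6\sqrt{(m-1)q},\qquad \frac m2\le\mathcal E_{\rm ind}(\mathcal C)\le2\sqrt{mq}.$$

The first pair of inequalities contains the equivalence of DGD, since it gives zero error exactly when $m=1$. The theorem also yields an approximate equivalence. Along any sequence of such processes with $q\to\infty$, either class of models achieves error $o(q)$ if and only if $m=o(q)$.

No better bounds in terms of $m$ and $q$ are possible, apart from constants.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $1\le m\le q$, there are $q$-acceptant, 1-unstable functions $\mathcal C$ and $\mathcal C'$ of variability exactly $m$ with*

1. $\mathcal E_{\rm rank}(\mathcal C)\ge c\sqrt{(m-1)q}$ *and* $\mathcal E_{\rm ind}(\mathcal C)\ge c\sqrt{mq}$;
2. $\mathcal E_{\rm rank}(\mathcal C')\le2(m-1)$ *and* $\mathcal E_{\rm ind}(\mathcal C')\le m$.

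The upper bounds of Theorem 1 come from a finer statement that involves only the pools that actually occur. Let $a(x)=\Pr(x\in\mathcal C(X)\mid x\in X)$, with $a(x)=0$ if $x$ never applies. The least expected total squared error of any score is
$$U(P)=\mathbb E\sum_{x\in X}a(x)(1-a(x)).$$
For $x\in R(X)$, let $w_X(x)$ be the number of $z\in X$ for which $x\in\mathcal C(X-z)$.

**Proposition 1** (Waitlist Bound). *For every $q$-acceptant, 1-unstable $\mathcal C$ and every independent pool,*
$$U(P)\ \le\ \mathbb E\sum_{x\in A(X)}\sqrt{w_X(x)}\ \le\ \sqrt{q\,\mathbb E|A(X)|}.$$
*Thresholding $a$ at $1/2$ has error at most $2U(P)$. Ranking by $a$ has error at most $4U(P)$.*

Thus the average size of the waitlisted set can replace its maximum size. The same proof covers $N$ i.i.d. applicants from an atomless law on $\mathbb R^k$, provided $\mathcal C$ is measurable.

One might hope to prove Theorem 1 by reversing the bound $m\le n$ of DGD and then analyzing each queue. This is not possible. Say that $\mathcal C$ is *described by $n$ orders* if there are $n$ fixed total orders such that every $\mathcal C(X)$ is a union of top segments of $X$, one for each order. The segment lengths may depend arbitrarily on $X$. Every composition of $n$ queues has such a description.

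**Proposition 2** (Small Variability, Many Orders). *For every $q\ge4$, there is a $q$-acceptant, 1-unstable function of variability $2$ and a set $S$ of $\lfloor q/2\rfloor$ applicants such that every subset of $S$ equals $\mathcal C(X)\cap S$ for some $X\supseteq S$. This function cannot be described by fewer than $\lfloor q/2\rfloor$ orders.*

By Theorem 1, this function is still within $6\sqrt q$ expected mistakes of a single ranking on each independent pool. We turn last to higher instability.

**Theorem 3.**

1. *For every $q$, some $q$-acceptant, 2-unstable function of variability $1$ has $\mathcal E_{\rm ind}\ge q/2$ and $\mathcal E_{\rm rank}\ge(q-1)/4$.*
2. *Every consistent, $q$-acceptant, $d$-unstable function of exposure at most $M$ has $\mathcal E_{\rm ind}\le2\sqrt{dMq}$ and $\mathcal E_{\rm rank}\le4\sqrt{dMq}$.*
3. *If $d\ge1$ and $9d\le M\le q$, some function as in part 2 has both errors at least $c\min\{q,\sqrt{dMq}\}$, where $c>0$ is absolute.*

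Both errors are always at most $2q$, so parts 2 and 3 match up to constants in the stated range.

## 5 Application: Programs with Reserves

### 5.1 Applying the Theoretical Framework

The New York City programs studied by DGD are compositions of one, two, three, or six queues. For such programs the waitlist bound can be read from the seat counts.

**Proposition 3.** *A sequential composition of $n$ queues with capacities $q_1,\dots,q_n$ has $|A(X)|\le n$ for all $X$. On every independent pool, it satisfies $U(P)\le\sum_i\sqrt{q_i}$.*

The first statement is the bound of DGD. The second shows that a small reserve contributes little to the error bound, although it may add a full unit to the variability.

If the rule can be simulated, the distribution need not be known. Given one past cohort $X^\circ\sim P$ independent of $X$, predict admission for $x\in\mathcal X_i$ when $x\in\mathcal C((X^\circ\setminus\mathcal X_i)+x)$. Given that $x$ applies, the prediction and the outcome are independent Bernoulli variables of mean $a(x)$. The expected number of mistakes is therefore exactly $2U(P)$.

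### 5.2 Distribution Shift

For independent pools on the same blocks, let $\delta(P,Q)=\sum_i d_{\rm TV}(P_i,Q_i)$. This is the expected number of people whose applications differ under an optimal coupling. Define
$$\mathcal E^\Delta_{\rm rank}(\mathcal C)=\sup_P\ \min_{F\text{ ranking}}\ \sup_{Q:\,\delta(P,Q)\le\Delta}\operatorname{err}_Q(F).$$

**Proposition 4.** *For $2\le m\le q$ and $\Delta\ge0$, the supremum of $\mathcal E^\Delta_{\rm rank}$ over $q$-acceptant, 1-unstable functions of variability $m$ is*
$$\Theta\big(\min\{q,\ \sqrt{mq}+\Delta\}\big),$$
*with absolute constants. A composition of $m$ queues attains this rate. For $m=1$ the value is zero.*

The worst-case cost of shift thus appears in full at $m=2$. This agrees qualitatively with the experiments of DGD, in which variability one shows almost no decay while variabilities three and six behave similarly. We have not tested the bound on their data.

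## 6 Conclusion

For 1-unstable admissions with independent applicants, the ratio $m/q$ decides whether scores can predict all but a small fraction of a class. The error of the best ranking, per seat, lies between constant multiples of $(m-1)/q$ and its square root. We have not optimized the constants. We also leave open whether the ranking bound holds with $m-1$ replaced by an average-case quantity that vanishes for a single queue.

## References

Aizerman, M.; and Malishevski, A. 1981. General theory of best variants choice: Some aspects. *IEEE Transactions on Automatic Control* 26.

Arnosti, N. 2022. A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Azevedo, E. M.; and Leshno, J. D. 2016. A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Bobkov, S. G.; and Götze, F. 1999. Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields* 114: 245–277.

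Chambers, C. P.; and Yenmez, M. B. 2018. A simple characterization of responsive choice. *Games and Economic Behavior* 111: 217–221.

Che, Y.-K.; Kim, J.; and Kojima, F. 2019. Stable matching in large economies. *Econometrica* 87.

Doğan, B.; Doğan, S.; and Yıldız, K. 2021. On capacity-filling and substitutable choice rules. *Mathematics of Operations Research* 46(3): 856–868.

Dong, E.; Garg, N.; and Dean, S. 2026. Capacity constraints make admissions processes less predictable. arXiv:2601.11513.

Eliaz, K.; Richter, M.; and Rubinstein, A. 2011. Choosing the two finalists. *Economic Theory* 46.

Gärtner, B.; and Welzl, E. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.

Knuth, D. E. 1998. *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley.

Margulis, G. A. 1974. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii* 10.

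Schwartz, J.; and Song, K. 2021. The law of large numbers for large stable matchings. arXiv:2101.00399.

Talagrand, M. 1993. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis* 3.

Vijaykumar, S. 2021. Stability and efficiency of random serial dictatorship. arXiv:2110.07024.

## A Extended Theoretical Characterization and Proofs

Sections A.1–A.5 lead to Theorem 1. Section A.6 treats queues and proves Theorem 2. Sections A.7–A.9 prove the remaining statements.

### A.1 Property Lemmas

The three lemmas in this subsection are stated in DGD or contained in their proofs. We include short arguments for completeness. Throughout, $\mathcal C$ is $q$-acceptant, so $|R(X)|=(|X|-q)_+$.

**Lemma A.1.** *$\mathcal C$ is 1-unstable if and only if it is substitutable. In that case it is consistent, and when $|X|>q$, deleting an admitted applicant admits exactly one rejected applicant.*

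*Proof.* If an addition reverses a rejection, the class was full, so it also reverses an acceptance. That makes two changes. If no rejection is reversed, only the newcomer can enter, so at most one applicant leaves. This proves the equivalence.

If $\mathcal C(Y)\subseteq X\subseteq Y$, substitutability gives $\mathcal C(Y)\subseteq\mathcal C(X)$, and cardinality forces equality. Finally, for $z\in\mathcal C(X)$ and $|X|>q$, the set $R(X-z)\subseteq R(X)$ has size $|R(X)|-1$. ∎

**Lemma A.2** (Independent Displacements). *Let $\mathcal C$ be 1-unstable with variability $m$. Then $m=\max_X|V(X)|=\max_X|A(X)|$ and $1\le m\le q$. Moreover, there are a pool $X_0$, distinct $x_1,\dots,x_m\in\mathcal C(X_0)$, and distinct $z_1,\dots,z_m\notin X_0$ such that*
$$R(X_0\cup z_I)=R(X_0)\cup x_I\quad\text{for all } I\subseteq\{1,\dots,m\},\tag{1}$$
*where $z_I=\{z_i:i\in I\}$ and $x_I=\{x_i:i\in I\}$.*

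*Proof.* Suppose $V(X_0)=\{x_1,\dots,x_u\}$ is nonempty, so that $|X_0|\ge q$. Choose $z_i$ whose addition displaces $x_i$. The $z_i$ are distinct by 1-instability. Substitutability gives the inclusion $\supseteq$ in (1), with $u$ in place of $m$, and the two sides have the same size. It follows that all $u$ applicants $x_i$ lie in $A(X_0\cup\{z_1,\dots,z_u\})$.

Conversely, suppose $A(X)=\{x_1,\dots,x_u\}$ is nonempty. Choose $z_i$ whose deletion admits $x_i$. By Lemma A.1, the $z_i$ are distinct members of $\mathcal C(X)$. Substitutability gives $R(X\setminus z_I)\subseteq R(X)\setminus x_I$. The left side has size at least $|X|-|I|-q$, so equality holds. Hence every $x_i$ lies in $V(X\setminus\{z_1,\dots,z_u\})$.

The two maxima therefore agree. They are at most $q$ because $V(X)\subseteq\mathcal C(X)$, and at least $1$ because $A(\mathcal X)\neq\emptyset$. ∎

**Lemma A.3.** *A 1-unstable $\mathcal C$ of variability $1$ is a single queue.*

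*Intuition:* The applicant who stays rejected longest as admitted applicants withdraw belongs at the bottom of the ranking.

*Proof.* For $|X|=q+1$, let $\ell(X)$ be the rejected applicant. For larger $X$, set $\ell(X)=\ell(X-z)$ for any $z\in\mathcal C(X)$. We check by induction that the choice of $z$ is irrelevant. If $|X|=q+2$, then $R(X-z)=R(X)\setminus A(X)$ for every such $z$, since $|A(X)|=1$. If $|X|\ge q+3$ and $z,z'\in\mathcal C(X)$ are distinct, each stays admitted when the other leaves. Thus $\ell(X-z)=\ell(X-z-z')=\ell(X-z')$. By substitutability, $\ell(X)\in R(X)$.

Let $Y\subseteq\mathcal X$ with $|Y|>q$. Starting from $\mathcal X$, repeatedly delete an admitted applicant outside $Y$. The process ends at some $X\supseteq Y$ with $\mathcal C(X)\subseteq Y$ and $\ell(X)=\ell(\mathcal X)$. By consistency, $\mathcal C(Y)=\mathcal C(X)$, which excludes $\ell(\mathcal X)$. Consequently $\mathcal C(Y)=\mathcal C(Y-\ell(\mathcal X))$.

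Rank $\ell(\mathcal X)$ last and apply induction to the remaining universe. When only $q$ applicants remain, any order works. ∎

### A.2 An Isoperimetric Inequality

Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates. Let $Z^{(j)}$ be obtained by resampling coordinate $j$ independently. For $f$ with values in $[0,1]$, define
$$\Gamma f(Z)=\sum_j\mathbb E\big[(f(Z)-f(Z^{(j)}))_+^2\,\big|\,Z\big],\qquad J(t)=t(1-t).$$

**Lemma A.4** (after Bobkov and Götze 1999). *We have $J(\mathbb Ef)\le\mathbb E\sqrt{J(f)^2+\Gamma f}$. In particular, $\operatorname{Var}f\le\mathbb E\sqrt{\Gamma f}$ whenever $f$ is $\{0,1\}$-valued.*

*Proof.* Suppose $N=1$. Then $\mathbb E\,\Gamma f=\operatorname{Var}f$, so $J(\mathbb Ef)=\mathbb E[J(f)+\Gamma f]$. Since $\Gamma f\le f^2$, we have $2J(f)+\Gamma f\le2f-f^2\le1$. Therefore $(J(f)+\Gamma f)^2\le J(f)^2+\Gamma f$, which proves this case.

For $N>1$, write $Z=(u,t)$ with $t$ the last coordinate. Split $\Gamma=\Gamma_u+\Gamma_t$ accordingly, and let $g(t)=\mathbb E_uf(u,t)$. Convexity of the Euclidean norm gives
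$$\mathbb E_u\sqrt{J(f)^2+\Gamma_uf+\Gamma_tf}\ \ge\ \sqrt{\Big(\mathbb E_u\sqrt{J(f)^2+\Gamma_uf}\Big)^2+\Big(\mathbb E_u\sqrt{\Gamma_tf}\Big)^2}.$$
The first expectation on the right is at least $J(g(t))$ by induction. For the second, note that $\sqrt{\Gamma_tf(u,t)}=\|(f(u,t)-f(u,\cdot))_+\|_{L^2}$. The map $h\mapsto\|h_+\|_{L^2}$ is convex, so this expectation is at least $\sqrt{\Gamma g(t)}$. Average over $t$ and apply the case $N=1$ to $g$. ∎

### A.3 Proof of Proposition 1

*Intuition:* Only $q$ withdrawals can help a rejected applicant, and they are shared among the waitlisted applicants. The square root in Lemma A.4 gives a saving when that set is small.

Steps 1 and 2 hold for every $q$-acceptant choice function.

**Step 1: From probabilities to predictions.** Thresholding $a$ at $1/2$ has error $\mathbb E\sum_{x\in X}\min\{a(x),1-a(x)\}\le2U(P)$.

Now let $F$ rank by $a$. The sets $\mathcal C(X)\setminus F(X)$ and $F(X)\setminus\mathcal C(X)$ have equal size, so we may pair each $x$ in the first with an $x'$ in the second. Then $a(x')\ge a(x)$, which means $(1-a(x))+a(x')\ge1$. Summing over pairs,
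$$|\mathcal C(X)\,\triangle\,F(X)|\le2\sum_{x\in X}\big|\mathbf 1\{x\in\mathcal C(X)\}-a(x)\big|.$$
The right side has expectation $4U(P)$.

**Step 2: Isoperimetry.** Let $X^{(j)}$ be the pool determined by $Z^{(j)}$. For $x\in X\cap\mathcal X_i$, put
$$\gamma_x=\sum_{j\ne i}\Pr\big(x\in R(X)\cap\mathcal C(X^{(j)})\,\big|\,Z\big).$$
Condition on $Z_i=x$, and apply Lemma A.4 to $\mathbf 1\{x\in R(X)\}$ as a function of the other coordinates. This gives $a(x)(1-a(x))\le\mathbb E[\sqrt{\gamma_x}\mid Z_i=x]$. Multiplying by $\Pr(Z_i=x)$ and summing yields
$$U(P)\le\mathbb E\sum_{x\in R(X)}\sqrt{\gamma_x}.\tag{2}$$

**Step 3: Counting withdrawals.** Suppose $\mathcal C$ is 1-unstable and $x\in R(X)\cap\mathcal C(X^{(j)})$, with $x\notin\mathcal X_j$. By substitutability, $x\in\mathcal C(X\setminus\mathcal X_j)$. Hence $Z_j\ne\bot$ and deleting $Z_j$ admits $x$. This proves $\gamma_x\le w_X(x)$.

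The function $w_X$ is supported on $A(X)$, and Lemma A.1 gives $\sum_xw_X(x)\le q$. By Cauchy–Schwarz,
$$\sum_{x\in A(X)}\sqrt{w_X(x)}\le\sqrt{q\,|A(X)|}.$$
Combine this with (2) and Jensen's inequality. ∎

For i.i.d. atomless applicants, the draws are almost surely distinct, and $a(x)=\Pr(x\in\mathcal C(\{x,Z_2,\dots,Z_N\}))$ is the conditional admission probability in every position. The argument then applies with $X-Z_j$ in place of $X\setminus\mathcal X_j$.

### A.4 Lower-Bound Lemmas

**Lemma A.5.** *Suppose $k$ applicants always apply and their decisions are independent fair bits. Then every independent model has error at least $k/2$, and every ranking model has error at least $(k-1)/4$.*

*Proof.* A fixed prediction of a fair bit is wrong with probability $1/2$. For a ranking model, list the $k$ applicants from best to worst. Call a consecutive pair *inverted* if the better one is rejected and the worse one is admitted. The model errs on at least one member of each inverted pair. Inverted pairs cannot overlap, and their expected number is $(k-1)/4$. ∎

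**Lemma A.6.** *Let $L_1,\dots,L_G$ be disjoint subsets of $X\cap X'$, and put $D_g=|\mathcal C(X)\cap L_g|-|\mathcal C(X')\cap L_g|$.*

1. *On the two pools together, an independent model makes at least $\sum_g|D_g|$ mistakes. A ranking model makes at least $\min\{\sum_g(D_g)_+,\ \sum_g(-D_g)_+\}$.*
2. *Suppose $X$ and $X'$ both have law $P$, the $D_g$ are independent and symmetric, and $\Pr(|D_g|\ge t)\ge3/16$ for some $t>0$ and all $g$. Then every independent model has error at least $c_0Gt$, for an absolute $c_0>0$. If $G\ge2$, so does every ranking model.*

*Proof.* An independent model gives each common applicant the same prediction in both pools. It therefore errs once for each changed decision.

The two predicted sets of a ranking model, restricted to $X\cap X'$, are top segments of one order and hence are nested. Suppose the set for $X$ is contained in the set for $X'$. Then each common applicant admitted from $X$ and rejected from $X'$ causes a mistake, and there are at least $\sum_g(D_g)_+$ of them. The other inclusion is symmetric. This proves part 1.

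For part 2, the expected total number of mistakes is $2\operatorname{err}_P(F)$. For independent models, use $\mathbb E\sum_g|D_g|\ge3Gt/16$. For ranking models, form $\lfloor G/2\rfloor\ge G/3$ disjoint pairs of indices. With probability at least $2(3/32)^2$, a given pair has one value at least $t$ and the other at most $-t$. Each such pair contributes at least $t$ to both sums in the minimum. ∎

We will use part 2 with the following fact. A sum $\xi$ of $k$ independent uniform signs has $\mathbb E\xi^2=k$ and $\mathbb E\xi^4\le3k^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(|\xi|\ge\sqrt k/2\big)\ge3/16.\tag{3}$$

### A.5 Proof of Theorem 1

Proposition 1 and $|A(X)|\le m$ give $\mathcal E_{\rm ind}\le2\sqrt{mq}$ and $\mathcal E_{\rm rank}\le4\sqrt{mq}$. For $m\ge2$, we have $4\sqrt m\le6\sqrt{m-1}$. For $m=1$, Lemma A.3 gives $\mathcal E_{\rm rank}=0$.

For the lower bounds, take $X_0$ and $z_1,\dots,z_m$ from Lemma A.2. Let all of $X_0$ apply, let each $z_i$ apply independently with probability $1/2$, and let nobody else apply. By (1), $x_i$ is rejected exactly when $z_i$ applies. Now use Lemma A.5 with $k=m$. ∎

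### A.6 Sequential Composition

A composition of queues is $q$-acceptant with $q=\sum_iq_i$. Its rejection map is a composition of monotone maps, so it is 1-unstable.

**Proof of Proposition 3.** We may assume $|X|>q$, since otherwise $A(X)$ is empty. Delete an applicant held by queue $i$. The earlier queues make the same choices, and queue $i$ takes the best applicant it had passed on. The set it now passes on does not depend on which of its applicants was deleted. All $q_i$ such deletions therefore admit the same member of $R(X)$.

It follows that $|A(X)|\le n$, and that the nonzero values of $w_X$ are sums of the $q_i$ over disjoint sets of queues. Subadditivity of the square root gives $\sum_x\sqrt{w_X(x)}\le\sum_i\sqrt{q_i}$. Apply Proposition 1. ∎

**Proof of Theorem 2.** Both examples partition the universe into $m$ groups and compose $m$ queues. Queue $i$ has capacity $q_i\ge1$ and ranks group $i$ above everyone else. Group $i$ has more than $q_i$ members.

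If every group $i$ has at least $q_i$ members present, each queue fills from its own group. Consider a pool with exactly $q_i+1$ members of each group $i$. Each group has one rejected member, and all $m$ of them are waitlisted. Together with Proposition 3 and Lemma A.2, this shows that the variability is exactly $m$.

*Part 1.* Choose $q_i\ge\lfloor q/m\rfloor$ with sum $q$. In the order of queue $i$, group $i$ consists of $q_i$ *strong* applicants followed by a set $L_i$ of $q_i$ others. Under $P$, every member of $L_i$ applies, and each strong applicant applies independently with probability $1/2$.

If $h_i$ strong applicants of group $i$ apply, exactly $q_i-h_i$ members of $L_i$ are admitted. Obtain $X'$ from $X$ by reversing the presence of every strong applicant. Then $X'\sim P$, and the variables $D_i=q_i-2h_i$ are independent sums of $q_i$ uniform signs.

By (3), Lemma A.6 applies with $G=m$ and $t=\frac12\sqrt{\lfloor q/m\rfloor}\ge\sqrt{q/(8m)}$. It gives error at least $c_0\sqrt{mq/8}$ for independent models, and for ranking models when $m\ge2$. For $m=1$ the ranking claim is trivial.

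*Part 2.* Take $q_1=q-m+1$, take $q_i=1$ for $i>1$, and give group $i$ exactly $q_i+1$ members. The universe has size $q+m$, so predicting that everyone is admitted makes at most $m$ mistakes.

Now rank by the order of the first queue. This model is exact on pools of size at most $q$. On larger pools it shares at least $q-m+1$ admitted applicants with $\mathcal C'$, so it makes at most $2(m-1)$ mistakes. ∎

### A.7 Proof of Proposition 2

*Intuition:* Each high-priority applicant takes a seat and slightly reorders the remaining candidates. One such change is hidden by the lost seat, but many changes can produce any order.

**Construction.** Let $|S|=k=\lfloor q/2\rfloor$, and fix an order $\pi^0$ of $S$. Call two orders *close* if they differ by swapping a possibly empty collection of disjoint adjacent pairs. Within any subset of $S$, an applicant's ranks under two close orders differ by at most one.

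Odd–even transposition sort transforms any order of $k$ items into any other in $k$ rounds of such swaps (Knuth 1998, §5.3.4). Hence, for each $H\subseteq S$, there is a sequence of successively close orders $\pi^0=\pi_H^0,\pi_H^1,\dots$ in which $H$ is a top segment of $\pi_H^t$ for every $t\ge k$.

Add disjoint sets $Y_H$ of $q$ applicants each, one for every $H\subseteq S$. Fix an order on their union $Y$. For $T\subseteq Y$, let
$$e_H(T)=|T\cap Y_H|-|T\setminus Y_H|.$$
For $H\ne H'$ we have $e_H(T)+e_{H'}(T)\le0$, so at most one of these numbers is positive. Set $\pi(T)=\pi_H^{e_H(T)}$ if $e_H(T)>0$, and $\pi(T)=\pi^0$ if none is positive.

Adding an element to $T$ changes every $e_H$ by one. The positive index cannot pass from $H$ to a different $H'$ in one addition, since that would require $e_H(T)\ge1$ and $e_{H'}(T)\ge0$. Thus $\pi(T)$ and $\pi(T+y)$ are always close.

Given a pool $X$, put $T=X\cap Y$. If $|T|\ge q$, admit the top $q$ members of $T$. Otherwise admit $T$ and the top $j=q-|T|$ members of $X\cap S$ under $\pi(T)$, or all of them if there are fewer. This defines a $q$-acceptant function.

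**Instability and variability.** If $|T|\ge q$, an addition reverses no rejection and can displace only the $q$th member of $T$. Suppose $|T|<q$. Adding a member of $S$ reverses no rejection and can displace only the applicant of rank $j$ in $X\cap S$.

Adding a member of $Y$ leaves $j-1$ seats for $X\cap S$ and changes each rank by at most one. Anyone of old rank greater than $j$ stays rejected. Anyone of old rank at most $j-2$ stays admitted. So $\mathcal C$ is substitutable, and $V(X)$ contains at most the applicants of ranks $j-1$ and $j$. By Lemma A.2, the variability is at most $2$.

**Many orders.** Given $H\subseteq S$, choose $T\subseteq Y_H$ of size $q-|H|\ge k$. Then $\mathcal C(S\cup T)\cap S=H$. Taking $H=\{x\}$ shows that, in any description by orders, each $x\in S$ is the best member of $S$ in some order. At least $k\ge2$ orders are needed. By Lemma A.3, the variability is exactly $2$. ∎

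### A.8 Proof of Theorem 3

**Part 1.** The universe consists of candidates $x_1,\dots,x_q$, sponsors $z_1,\dots,z_q$, and $q$ fillers. List a pool in four tiers, using a fixed order within each tier:

1. candidates $x_i$ whose sponsor $z_i$ is present;
2. fillers;
3. the remaining candidates;
4. sponsors.

Admit the first $q$ entries, or everyone if there are fewer.

Adding or deleting a candidate or filler inserts or deletes one entry. Adding $z_i$ inserts $z_i$ and then moves $x_i$ up, if $x_i$ is present. Deleting $z_i$ moves $x_i$ down and then deletes $z_i$. In both cases $x_i$ is above $z_i$ before and after its move, so the move does not change the position of $z_i$.

If that position is among the first $q$, the move takes place within the admitted set, and only the insertion or deletion matters. Otherwise only the move matters. In every case an addition reverses at most one rejection and can displace only the old $q$th entry. A deletion can newly admit only the old $(q+1)$st entry. The function is therefore 2-unstable with variability $1$.

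Let all candidates and fillers apply, and let each sponsor apply independently with probability $1/2$. Then $x_i$ is admitted exactly when $z_i$ applies. Apply Lemma A.5 with $k=q$.

**Part 2.** In (2), $\gamma_x$ vanishes outside $B(X)$. By Cauchy–Schwarz and Jensen's inequality,
$$U(P)\le\Big(M\,\mathbb E\sum_x\gamma_x\Big)^{1/2}.$$
Let $K_j$ count the applicants in $X\setminus\mathcal X_j$ whose decisions differ between $X$ and $X^{(j)}$. These two pools are exchangeable, so changes in the two directions have equal expected numbers. Thus $\mathbb E\sum_x\gamma_x=\frac12\sum_j\mathbb EK_j$.

Passing from $X$ to $X\setminus\mathcal X_j$ changes at most $d$ decisions. By consistency, it changes none unless $Z_j\in\mathcal C(X)$. The same reasoning applies to $X^{(j)}$, so $\mathbb EK_j\le2d\Pr(Z_j\in\mathcal C(X))$. Summing over $j$ gives $\mathbb E\sum_x\gamma_x\le dq$. Hence $U(P)\le\sqrt{dMq}$, and Step 1 of §A.3 completes the proof.

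**Part 3.** For $d\le4$, use Theorem 2 with $m=M$. For $d\ge5$, set
$$r=\Big\lfloor\frac{d-1}4\Big\rfloor,\qquad G=\Big\lfloor\frac M{3d}\Big\rfloor-1,\qquad k=\Big\lfloor\frac q{3G}\Big\rfloor.$$
Then $r\ge d/8$, $G\ge\max\{2,M/(6d)\}$, and $k\ge\max\{1,q/(6G)\}$.

There are $G$ groups and $q$ fillers. Group $g$ has $k$ strong applicants and an ordered list $L_g$ of $2k$ others. Let $\psi$ truncate a number to $[-k,k]$, and let $h_g$ count the strong applicants of group $g$ who are present. The rule has two stages.

1. Admit all strong applicants. From each $L_g$, admit the best members present up to the quota $k+\psi(r(2h_g-k))$.
2. Fill the remaining seats using a fixed order on the universe that puts fillers first.

Stage 1 uses at most $3kG\le q$ seats, so the rule is $q$-acceptant. Deleting a rejected applicant changes neither the quotas nor the choices of either stage, so the rule is consistent.

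*Instability.* Adding an applicant who is not strong leaves the quotas unchanged. No existing applicant newly enters stage 1, while stage 2 keeps all its competitors and gains no seats. No rejection is reversed.

Adding a strong applicant moves some number $u\le2r$ of existing applicants into stage 1 and removes none. Stage 2 loses $u$ competitors and $u+1$ seats, so it admits nobody it had rejected. Thus at most $2r$ rejections are reversed, and hence at most $2r+1$ acceptances. The total is at most $4r+1\le d$.

*Exposure.* Suppose $X'$ witnesses $x\in B(X)$. At most $2d$ decisions on $X\cap X'$ differ between the two pools. In $X'$, applicant $x$ is admitted through some list $L_g$ or through the order of stage 2. Every member of $R(X)\cap X'$ ahead of $x$ in that list or order is also admitted from $X'$. At most one member of $R(X)$ is absent from $X'$.

Hence $x$ is among the first $2d+1$ members of $R(X)$ in one of $G+1$ fixed lists. The exposure is at most $(G+1)(2d+1)\le M$.

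*Error.* Let strong applicants apply independently with probability $1/2$, and let everyone else always apply. Stage 2 then admits only fillers. Obtain $X'$ by reversing the presence of all strong applicants. We get $D_g=2\psi(r(2h_g-k))$, and these variables are independent and symmetric.

By (3), Lemma A.6 applies with $t=\min\{r\sqrt k,2k\}$. Both errors are at least $c_0Gt$, and
$$Gt\ge\min\big\{r\sqrt{Gq/6},\ q/3\big\}\ge\min\big\{\sqrt{dMq}/48,\ q/3\big\}.\qquad∎$$

### A.9 Proof of Proposition 4

The case $m=1$ follows from Lemma A.3. Let $m\ge2$.

**Upper bound.** Given $P$, Proposition 1 supplies a ranking model $F$ with $\operatorname{err}_P(F)\le4\sqrt{mq}$. Couple $P$ and $Q$ so that $\delta(P,Q)$ coordinates differ in expectation. Changing one coordinate takes at most one deletion and one addition.

Both $\mathcal C$ and $F$ are 1-unstable. A deletion therefore creates at most two new mistakes. An addition creates at most three, counting the newcomer. Hence $\operatorname{err}_Q(F)\le4\sqrt{mq}+5\Delta$ whenever $\delta(P,Q)\le\Delta$. We also always have $\operatorname{err}_Q(F)\le2q$.

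**Lower bound.** Use the function and the law $P$ from part 1 of Theorem 2. Taking $Q=P$ gives error at least $c_0\sqrt{mq/8}$.

The odd-numbered groups together contain at least $\lfloor m/2\rfloor\lfloor q/m\rfloor\ge q/6$ strong applicants, and so do the even-numbered groups. Put $r=\min\{\lfloor\Delta\rfloor,\lceil q/6\rceil\}$. Choose a set $T_1$ of $r$ strong applicants from the odd groups, and a set $T_2$ of $r$ from the even groups.

Let $Q_1$ modify $P$ by forcing $T_1$ to apply and $T_2$ not to apply. Let $Q_2$ do the reverse. Then $\delta(P,Q_1)=\delta(P,Q_2)=r\le\Delta$. Couple the two pools so that they agree on all other applicants. Both sums in the minimum in Lemma A.6(1) equal $r$. Every ranking model therefore has error at least $r/2$ under $Q_1$ or $Q_2$.

Finally, $r\ge\min\{\Delta-1,q/6\}$ and $\sqrt{mq}\ge1$. The larger of $c_0\sqrt{mq/8}$ and $r/2$ is thus at least an absolute constant times $\min\{q,\sqrt{mq}+\Delta\}$. ∎
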